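# Network Lasso Bandits, One Cluster at a Time: A Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy network lasso policy for $n$ contextual bandit tasks whose preference vectors are constant on $k$ well-connected clusters of a known graph. We give a short, self-contained proof that its expected regret is $O\big(\sqrt{kT}+w\sqrt{T(1+\log(T)/n)}\big)$, where $w$ is the total weight of the edges between clusters. The proof needs no cone argument and no matrix concentration theorem.

The main theorem of *Network Lasso Bandits* claims a smaller bound, which decreases as the clusters become better connected. If its hidden constant may depend on the graph, that theorem follows from ours. If the constant is independent of the graph, as intended, the theorem is false: we show that both terms of our bound are necessary, up to the logarithm.

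## 1 Introduction

A recommender system that serves many users sees little feedback from each of them. A social graph can compensate, because tightly linked users often share their preferences. The manuscript *Network Lasso Bandits*, cited below as [NLB], exploits this with a simple policy. It fits all preference vectors jointly under a total variation penalty and then acts greedily.

The main result of [NLB] is its Theorem 3. Let $c$ be the smallest topological centrality index of a cluster and $\iota$ the largest inner isoperimetric ratio (see Section 5.1). The theorem concerns the regime

$$c\to\infty,\qquad \iota\to0,\qquad w\sqrt\iota\to0,\qquad w/\sqrt c\to0, \tag{1}$$

and claims that the expected regret satisfies

$$\mathcal R(T)=O\left(\frac{\Psi(T)}{\sqrt c}+\frac{\log(dn)}{A_\gamma}\right),\qquad \Psi(T):=\sqrt{\frac Tn}\left(\sqrt n+\sqrt{\log T}+\sqrt[4]{n\log T}\right). \tag{2}$$

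Here $A_\gamma$ does not depend on $T$. The proof passes through more than a dozen auxiliary statements and three imported theorems.

**The bound (2) cannot be proved with a constant independent of the graph, because it is false.** The last step of its proof replaces a factor $f\ge1$ by $O(1/\sqrt c)$. We therefore prove the corrected theorem, with the same policy and tuning and under the same four assumptions. Our contributions are the following.

- We prove $\mathcal R(T)=O(\sqrt{kT}+w\Psi(T))$, with explicit constants, under one inequality that is eventually implied by (1). The whole proof is in Appendices A, B.1 and B.2.
- We deduce (2) with a graph-dependent constant, for every graph. We also recover the bound $O(f\Psi(T))$ that precedes the faulty step, when $k$ is bounded or the graph is connected and unweighted.
- We prove lower bounds of orders $\sqrt{kT}$ and $w\sqrt T$. Each refutes (2).
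- We show that the two intermediate theorems of [NLB] also fail as printed, and we give a short proof of a repaired form of its oracle inequality. Our regret proof uses neither.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the policy, and Section 5 states the results.

## 2 Related work

**Lasso contextual bandits.** The closest work is [NLB]. A journal version appeared as Dhouib et al. [2025]. Our quotations and corrections refer to the manuscript only, and we have not compared the two texts. We know of no analysis of this policy by other authors. Like Oh et al. [2021] and Ariu et al. [2022], [NLB] proves an oracle inequality on a cone and then transfers an eigenvalue condition to the data. From this line of work we keep only the covariance bound for greedy choices [Oh et al., 2021, Lemma 10], which we reprove.

**Learning on graphs.** The network lasso is due to Hallac et al. [2015]. Our Hilbert norm is a vector-valued form of the graph kernel of Herbster and Pontil [2006]. Cesa-Bianchi et al. [2013] used a graph kernel to lift bandit contexts. Jung [2024] analyzes a squared penalty by varying the estimate on one cluster while freezing the others, and we localize in the same way.

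**Concentration.** Our noise bound uses the method of mixtures [de la Peña et al., 2004, Abbasi-Yadkori et al., 2011]. The idea that one lasso penalty can serve all confidence levels, and so give bounds in expectation, comes from Bellec et al. [2018], who treat non-adaptive designs. Controlling a covariance operator in Hilbert–Schmidt norm is standard for kernel methods [Rosasco et al., 2010]. Our contribution is to combine these ideas so that they replace the restricted eigenvalue analysis.

## 3 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $n$ users, with edge weights $w_{mm'}>0$. User $m$ has a preference vector $\theta_m\in\mathbb R^d$ with $\|\theta_m\|\le1$. These vectors are the rows of $\Theta$.

Write $\mathcal F_t$ for the history of the first $t$ rounds. In round $t$, a uniformly random user $m(t)$ and a set $\mathcal A(t)$ of $K$ contexts are drawn, independently of each other and of $\mathcal F_{t-1}$. The learner picks $x(t)\in\mathcal A(t)$ and observes $y(t)=\langle\theta_{m(t)},x(t)\rangle+\eta(t)$. Given the past and the current user, contexts and choice, the noise satisfies $\mathbb E e^{a\eta(t)}\le e^{\sigma^2a^2/2}$ for all real $a$, where $\sigma>0$. The expected regret is

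$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A(t)}\langle\theta_{m(t)},x-x(t)\rangle .$$

The assumptions are those of [NLB].

**Assumption 1 (i.i.d. action sets).** The tuples $\mathcal A(t)=(x_1,\dots,x_K)$ have a common density $p$, and all contexts have norm at most $1$.

**Assumption 2 (Relaxed symmetry and balanced covariance).** For some $\nu,\omega\ge1$, we have $p(-X)\le\nu p(X)$ for all $X$, and

$$\mathbb E\big[x_{a_i}x_{a_i}^\top\mathbb 1_O\big]\preceq\omega\,\mathbb E\big[(x_{a_1}x_{a_1}^\top+x_{a_K}x_{a_K}^\top)\mathbb 1_O\big],\qquad O=\{v^\top x_{a_1}<\dots<v^\top x_{a_K}\},$$

for all $v\in\mathbb R^d$, all permutations $(a_1,\dots,a_K)$ and all $1<i<K$.

Enlarging $\omega$ preserves this assumption, so $\omega\ge1$ is only a normalization.

**Assumption 3 (Piecewise constant signal).** A partition $\mathcal P$ splits $\mathcal V$ into $k$ clusters. Each cluster induces a connected subgraph, and $\Theta$ is constant on it.

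## 4 Algorithm

The policy starts from $\hat\Theta(0)=0$. In round $t$ it plays a maximizer of $\langle\hat\theta_{m(t)}(t-1),x\rangle$ over $\mathcal A(t)$. It then takes any measurably chosen minimizer

$$\hat\Theta(t)\in\arg\min_{Z}\ \frac1{2t}\sum_{\tau\le t}\big(\langle z_{m(\tau)},x(\tau)\rangle-y(\tau)\big)^2+\alpha(t)\sum_{(m,m')\in\mathcal E}w_{mm'}\|z_m-z_{m'}\|. \tag{3}$$

Let $N=(N_m)_{m\in\mathcal V}$ count the visits to each user up to time $t$. The penalty is

$$\alpha(t)=\frac{\alpha_0\sigma}{t}\sqrt{t+2\|N\|_2\sqrt\Lambda+2\|N\|_\infty\Lambda},\qquad\Lambda=\log\frac1{\delta(t)}, \tag{4}$$

with $\alpha_0>0$ and $\delta(t)=t^{-2}$, as in the proofs of [NLB]. Its main text has $\sqrt2$ in place of the first factor $2$. Theorems 1–3 below cover both versions.

Since $p$ is a density, ties almost surely occur only when the current estimate is zero. We break them uniformly at random, whereas [NLB] leaves the rule arbitrary. Some restriction is necessary (Remark 1 in Appendix A).

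## 5 Analysis

### 5.1 Notation and technical assumptions

For a cluster $\mathcal C$, let $w_{\mathcal C}$ be the total weight of the edges leaving it. Let $\partial\mathcal P$ be the set of edges between clusters and $w$ its total weight, so that $\sum_{\mathcal C}w_{\mathcal C}=2w$.

Let $B_{\mathcal C}$ be the incidence matrix of the subgraph on $\mathcal C$, with rows $w_{mm'}(e_m-e_{m'})^\top$, and let $L_{\mathcal C}=B_{\mathcal C}^\top B_{\mathcal C}$. The *topological centrality index* is

$$c(\mathcal C)=\min_{m\in\mathcal C}\ 1/(L_{\mathcal C}^\dagger)_{mm},\qquad c=\min_{\mathcal C}c(\mathcal C).$$

It is infinite for a singleton.

The next definitions serve only to state the assumption and the claims of [NLB]. Let $\iota$ be the largest fraction of a cluster's vertices that have a neighbor outside it. For a fixed small $\gamma>0$, the constant in (2) is

$$A_\gamma=\frac{3\gamma^2\min_{\mathcal C}(\tilde c_{\mathcal C}\wedge\tilde c_{\mathcal C}^2)}{6\log(n)/\sqrt n+2\sqrt2\gamma},\qquad\tilde c_{\mathcal C}=c(\mathcal C)\wedge|\mathcal C|.$$

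For an edge set $I$, let $B_I$ be its incidence matrix and put $\|Z\|_I=\sum_{(m,m')\in I}w_{mm'}\|z_m-z_{m'}\|$. Let $\overline Z_{\mathcal P}$ replace each row of $Z$ by its cluster mean. For $\kappa\ge0$ with $2\kappa w<\sqrt c$, set

$$a_1=1-\frac{1/\alpha_0+2\kappa w}{\sqrt c},\qquad a_2=\frac1{\alpha_0}+\kappa w\sqrt{2\iota},\qquad\|Z\|_{\rm RE}=\|\overline Z_{\mathcal P}\|_F\vee(1-\kappa)^+\|B_{\partial\mathcal P}^\dagger B_{\partial\mathcal P}Z\|.$$

Matrices $(M_m)_{m\in\mathcal V}$ satisfy the *restricted eigenvalue (RE) condition* with constants $\kappa$ and $\phi>0$ if $\phi^2\|Z\|_{\rm RE}^2\le\sum_mz_m^\top M_mz_m$ on the cone

$$a_1\|Z\|_{\partial\mathcal P^c}\le a_2\|\overline Z_{\mathcal P}\|_F+(1-\kappa)^+\|Z\|_{\partial\mathcal P}.$$

**Assumption 4 (RE condition).** The RE condition holds when every $M_m$ equals $\overline\Sigma:=\frac1K\sum_{i\le K}\mathbb E[x_ix_i^\top]$.

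A signal whose rows all equal $z$ lies in the cone and has $\|Z\|_{\rm RE}^2=n\|z\|^2$. Moreover, $\|Z\|_{\rm RE}\le\|Z\|_F$ for every $Z$. Hence Assumption 4 is equivalent to

$$\overline\Sigma\succeq\phi^2I .$$

We use it in this form, and write $\lambda:=\phi^2/(2\nu\omega)\le1$. Constants in $O(\cdot)$ may depend on $\sigma,\alpha_0,\lambda,\kappa,\gamma$, but not on the graph unless we say so.

### 5.2 Oracle inequality

Call a cluster *well connected* if

$$\sqrt{c(\mathcal C)}\ \ge\ 8/\alpha_0+4w_{\mathcal C}. \tag{5}$$

**Theorem 1 (Oracle inequality for one cluster).** *Under Assumptions 1–4, let $\mathcal C$ be well connected, let $t\ge1$, and put $s=t|\mathcal C|/n$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le5/(\lambda\sqrt s)$ such that, for every $u>0$,*

$$\mathbb P\left(\Omega\ \text{ and }\ \max_{m\in\mathcal C}\|\hat\theta_m(t)-\theta_m\|>\frac{16\sigma}{\lambda\sqrt s}+\frac{8t\alpha(t)w_{\mathcal C}}{\lambda s}+\frac{\sigma u}{\sqrt s}\right)\le e^{-u}.$$

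The proof starts from the meaning of $c(\mathcal C)$: it controls evaluation at a vertex in a Hilbert norm built from the cluster mean and the differences along edges. In that norm, the observations of the cluster form an ordinary linear regression with features of length at most one. A variance computation then controls the design, and a Gaussian integral controls the noise. The rest of the graph enters only through $w_{\mathcal C}$.

### 5.3 Regret bound

**Theorem 2 (Regret bound).** *Under Assumptions 1–4, if all clusters are well connected, then for every $T\ge1$,*

$$\mathcal R(T)\le2+\frac{2\nu\omega}{\phi^2}\Big[(20+68\sigma)\sqrt{kT}+192\,\alpha_0\sigma\,w\sqrt{T\big(1+\tfrac{\log T}n\big)}\,\Big].$$

The last square root is at most $\Psi(T)$. The theorem compares with Theorem 3 of [NLB] as follows.

1. **The asymptotic regime.** Under (1), condition (5) eventually holds, so $\mathcal R(T)=O(\sqrt{kT}+w\Psi(T))$. No condition on $\iota$ or $\kappa$ is used, and there is no term $\log(dn)/A_\gamma$.

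2. **A fixed graph.** The partition into singletons always satisfies Assumption 3 and (5), and the policy does not depend on the partition. So for every graph and every $\alpha_0$, we get $\mathcal R(T)=O(\Psi(T))$ with a graph-dependent constant. This proves (2) under that reading.

3. **The bound before the faulty step.** The proof in [NLB] arrives at a leading term $O(f\Psi(T))$, with $f$ as in (10) below. In its range $\kappa<1$ we have $f\ge1+\sqrt2\alpha_0w$. Since $\Psi(T)\ge\sqrt T$, Theorem 2 gives $O(f\Psi(T))$ whenever $k=O(1+w^2)$. This covers bounded $k$. It also covers connected unweighted graphs, for which $w\ge k-1$.

4. **The role of centrality.** If $c$ is finite and known and $w\le\sqrt c/8$, one may take $\alpha_0=16/\sqrt c$. The second term then becomes $O(w\Psi(T)/\sqrt c)$, while the first is unchanged.

### 5.4 Lower bounds

Take $d=1$ and $K=2$, with independent contexts uniform on $[-1,1]$. Assumptions 1, 2 and 4 hold with $\nu=\omega=1$, $\kappa=0$ and $\phi^2=1/3$. For integers $1\le w<\ell$, let $\mathcal G_{\ell,w}$ consist of two unweighted $\ell$-cliques joined by $w$ disjoint unit edges. Its clusters are the two cliques.

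**Theorem 3 (Both terms are necessary).**

*(i) Suppose the graph has $k\le T$ clusters of equal size and the noise is standard Gaussian. Every policy has $\mathcal R(T)\ge\sqrt{kT}/12$ for some $\Theta$ satisfying Assumption 3.*

*(ii) On $\mathcal G_{\ell,w}$, suppose $\varepsilon:=\alpha_0\sigma w/(2\sqrt T)\le1$. Let the preferences be $\varepsilon$ on one clique and $-\varepsilon$ on the other, and let the noise be zero. The network lasso policy has $\mathcal R(T)=\alpha_0\sigma w\sqrt T/6$.*

On $\mathcal G_{\ell,1}$ we have $c=\ell^2/(\ell-1)$, $\iota=1/\ell$ and $w=1$, so (1) holds as $\ell\to\infty$. Also $A_\gamma$ is of order $\ell$. At $T=\ell^2$, the claim (2) therefore reads $\mathcal R(T)=O(\sqrt\ell)$. Either part of Theorem 3 gives regret of order at least $\ell$. Thus (2) is false, and by part (i) no other tuning or policy can satisfy it.

## 6 Conclusion and future perspectives

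On well-connected clusters, the network lasso policy pays the regret $\sqrt{kT}$, which is unavoidable even when the clusters are known, plus a bias proportional to the boundary weight. Both terms come from one short argument applied to each cluster. We have not determined the optimal dependence on $\lambda$. Our upper and lower bounds for the boundary term also differ by the factor $\sqrt{1+\log(T)/n}$, which is at most $\sqrt2$ for $T\le e^n$.

## References

[NLB] Anonymous. *Network Lasso Bandits*. Manuscript.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

K. Ariu, K. Abe, and A. Proutière. Thresholded Lasso bandit. *ICML*, 2022.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 2018.

N. Cesa-Bianchi, C. Gentile, and G. Zappella. A gang of bandits. *NeurIPS*, 2013.

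V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

S. Dhouib, S. Bilaj, B. Nourani-Koliji, and S. Maghsudi. Cluster agnostic network lasso bandits. *Transactions on Machine Learning Research*, 2025.

D. Hallac, J. Leskovec, and S. Boyd. Network lasso: clustering and optimization in large graphs. *KDD*, 2015.

M. Herbster and M. Pontil. Prediction on a graph with a perceptron. *NeurIPS*, 2006.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

A. Jung. Analysis of total variation minimization for clustered federated learning. arXiv:2403.06298, 2024.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

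M.-H. Oh, G. Iyengar, and A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 2010.

## A Helper results

**Lemma 1 (Greedy choices explore; Oh et al., 2021).** *For all $\tau$, we have $\mathbb E[x(\tau)x(\tau)^\top\mid\mathcal F_{\tau-1},m(\tau)]\succeq\lambda I$.*

*Proof.* The conditioning fixes the current estimate $v$. If $v=0$, the left side is $\overline\Sigma\succeq\lambda I$.

Otherwise, let $M_i$ be the second moment matrix of the context with the $i$-th smallest value of $v^\top x$. The substitution $X\mapsto-X$ gives $M_1\preceq\nu M_K$. Summing balanced covariance over all permutations gives $M_i\preceq\omega(M_1+M_K)$, and this is trivial for $i\in\{1,K\}$. Averaging over $i$ yields $\phi^2I\preceq\overline\Sigma\preceq2\nu\omega M_K$. ∎

**Remark 1.** Arbitrary tie-breaking allows linear regret. Let $d=1$ and $\theta_m=1$, with two independent contexts uniform on $[-1/T,1/T]$ and $[-1,1]$. Let the reward be $\operatorname{sign}(x)$ with probability $|x|$, and zero otherwise. If ties go to the first arm, then with probability at least $1/2$ all rewards and estimates are zero for $T$ rounds.

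**Lemma 2 (Noise bound).** *Let $\psi_1,\dots,\psi_t$ be random vectors in a finite-dimensional Euclidean space, with $\psi_\tau$ determined by $m(\tau)$ and $x(\tau)$. Put $S=\sum_\tau\eta(\tau)\psi_\tau$, $A=\sum_\tau\psi_\tau\psi_\tau^\top$ and $\|Z\|_A^2=\langle Z,AZ\rangle$. Fix $s,u>0$. Outside an event of probability at most $e^{-u}$, the inequality $\operatorname{tr}A\le2s$ implies*

$$\langle S,Z\rangle\le2\sigma\sqrt u\,\|Z\|_A+2\sigma\sqrt s\,\|Z\|\qquad\text{for all }Z.$$

*Proof.* For fixed $Z$, successive conditioning gives

$$\mathbb E\exp\Big(\sigma^{-2}\big(\langle S,Z\rangle-\tfrac12\|Z\|_A^2\big)\Big)\le1 .$$

Put $\rho=s/u$ and integrate over $Z\sim\mathcal N(0,\sigma^2\rho^{-1}I)$. Completing the square gives

$$\mathbb E\Big[\det(I+A/\rho)^{-1/2}\exp\big(\|S\|^2_{(A+\rho I)^{-1}}/(2\sigma^2)\big)\Big]\le1 .$$

Now apply Markov's inequality and $\log\det(I+A/\rho)\le\operatorname{tr}A/\rho$. With probability at least $1-e^{-u}$,

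$$\|S\|^2_{(A+\rho I)^{-1}}\le\sigma^2(\operatorname{tr}A/\rho+2u).$$

If $\operatorname{tr}A\le2s$, the right side is at most $4\sigma^2u$. Cauchy–Schwarz then gives $\langle S,Z\rangle\le2\sigma\sqrt{u\|Z\|_A^2+s\|Z\|^2}$. ∎

The coefficient of $\|Z\|$ does not depend on $u$. This is why one penalty works at every confidence level.

## B Proofs of the main claims

### B.1 Oracle inequality

*Proof of Theorem 1.* Write $\alpha=\alpha(t)$, $B=B_{\mathcal C}$, $L=L_{\mathcal C}$ and $h=8/\alpha_0+4w_{\mathcal C}$.

**Features.** For $Z\in\mathbb R^{\mathcal C\times d}$ with mean row $\bar z$, define

$$\|Z\|_H^2=2\|\bar z\|^2+2\|BZ\|_F^2/h^2 .$$

This is a Euclidean norm because $\mathcal C$ is connected. Connectivity also gives $z_m-\bar z=Z^\top LL^\dagger e_m=(BZ)^\top BL^\dagger e_m$. By (5), $\|BL^\dagger e_m\|^2=L^\dagger_{mm}\le h^{-2}$. Therefore

$$\|z_m\|\le\|\bar z\|+\|BZ\|_F/h\le\|Z\|_H\qquad(m\in\mathcal C). \tag{6}$$

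Define $\psi_\tau$ by $\langle\psi_\tau,Z\rangle_H=\langle x(\tau),z_{m(\tau)}\rangle$ if $m(\tau)\in\mathcal C$, and set $\psi_\tau=0$ otherwise. By (6), $\|\psi_\tau\|_H\le\mathbb 1\{m(\tau)\in\mathcal C\}$. In an orthonormal basis for $H$, form $S$ and $A$ as in Lemma 2.

Let $E$ be the restriction of $\hat\Theta(t)-\Theta$ to $\mathcal C$, and put

$$M=\|E\|_H,\qquad q=\|E\|_A,\qquad r=\|BE\|_F/h .$$

By (6), it suffices to bound $M$.

**Design.** Let $V=\sum_{\tau\le t}\mathbb E[\psi_\tau\psi_\tau^\top\mid\mathcal F_{\tau-1}]$. Users are uniform, so Lemma 1 gives the inequality of quadratic forms

$$\|Z\|_V^2\ge\frac{\lambda t}n\sum_{m\in\mathcal C}\|z_m\|^2\ge\lambda s\|\bar z\|^2 .$$

Martingale differences are orthogonal, so $\mathbb E\|A-V\|_F^2\le\sum_\tau\mathbb E\|\psi_\tau\|_H^4\le s$. The number $N_{\mathcal C}$ of visits to $\mathcal C$ has mean $s$ and variance at most $s$. Thus $\|A-V\|_F$ and $|N_{\mathcal C}-s|$ both have expectation at most $\sqrt s$. By Markov's inequality, the event

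$$\Omega=\{\|A-V\|_F\le\lambda s/4,\ \ N_{\mathcal C}\le2s\}$$

fails with probability at most $4/(\lambda\sqrt s)+1/\sqrt s\le5/(\lambda\sqrt s)$.

On $\Omega$ we have $\operatorname{tr}A\le2s$ and $q^2\ge\lambda s(M^2/2-r^2)-\lambda sM^2/4$. The latter gives

$$M\le\frac{2q}{\sqrt{\lambda s}}+2r. \tag{7}$$

**Optimality.** Replace $\hat\Theta(t)$ by $\hat\Theta(t)-\epsilon E$ on $\mathcal C$, leaving the other rows fixed, and let $\epsilon\downarrow0$. Consider $t$ times the objective (3).

- The loss has derivative $\langle S,E\rangle_H-q^2$.
- The penalty inside $\mathcal C$ is multiplied by $1-\epsilon$, because $\Theta$ is constant there. This penalty is $t\alpha$ times the sum of the row norms of $BE$, so it is at least $t\alpha hr$.
- The penalty on the edges leaving $\mathcal C$ grows by at most $\epsilon t\alpha w_{\mathcal C}M$, by (6).

The objective cannot decrease, so

$$q^2+t\alpha hr\le\langle S,E\rangle_H+t\alpha w_{\mathcal C}M. \tag{8}$$

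**Conclusion.** Put $\beta=2\sigma\sqrt s+t\alpha w_{\mathcal C}$. Since $t\alpha\ge\alpha_0\sigma\sqrt t\ge\alpha_0\sigma\sqrt s$, we have $t\alpha h\ge4\beta$. On $\Omega$, and outside the exceptional event of Lemma 2, inequality (8) gives

$$q^2+4\beta r\le2\sigma\sqrt u\,q+\beta M. \tag{9}$$

Add $2\beta$ times (7) to (9). The terms in $r$ cancel, leaving

$$\beta M\le2q\Big(\sigma\sqrt u+\frac{2\beta}{\sqrt{\lambda s}}\Big)-q^2\le\Big(\sigma\sqrt u+\frac{2\beta}{\sqrt{\lambda s}}\Big)^2\le2\sigma^2u+\frac{8\beta^2}{\lambda s}.$$

Dividing by $\beta\ge2\sigma\sqrt s$ yields $M\le\sigma u/\sqrt s+8\beta/(\lambda s)$, which is the claim. ∎

### B.2 Regret bound

*Proof of Theorem 2.* Let $\pi_{\mathcal C}=|\mathcal C|/n$ and $D_{\mathcal C}=\max_{m\in\mathcal C}\|\hat\theta_m(t)-\theta_m\|$. Integrating the tail in Theorem 1 and adding $\mathbb P(\Omega^c)$ gives

$$\mathbb E[1\wedge D_{\mathcal C}]\le\frac{5+17\sigma}{\lambda\sqrt{t\pi_{\mathcal C}}}+\frac{8w_{\mathcal C}\,\mathbb E\alpha(t)}{\lambda\pi_{\mathcal C}} .$$

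Suppose round $t+1$ serves $m\in\mathcal C$, with greedy arm $x$ and best arm $x^\star$. Then

$$\langle\theta_m,x^\star-x\rangle\le\langle\theta_m-\hat\theta_m(t),x^\star-x\rangle\le2D_{\mathcal C},$$

and the left side is also at most $2$. The user is independent of $\mathcal F_t$. Using $\sum_{\mathcal C}\sqrt{\pi_{\mathcal C}}\le\sqrt k$ and $\sum_{\mathcal C}w_{\mathcal C}=2w$, the expected regret of that round is at most

$$2\sum_{\mathcal C}\pi_{\mathcal C}\,\mathbb E[1\wedge D_{\mathcal C}]\le\frac{10+34\sigma}\lambda\sqrt{\frac kt}+\frac{32w}\lambda\,\mathbb E\alpha(t).$$

It remains to bound $\mathbb E\alpha(t)$. From $\mathbb E\|N-\frac tn\mathbf 1\|_2^2\le t$ we get $\mathbb E\|N\|_2\le t/\sqrt n+\sqrt t$ and $\mathbb E\|N\|_\infty\le t/n+\sqrt t$. Also $\Lambda=2\log t\le\min(t,\frac32\sqrt t)$. So the expression under the root in (4) has expectation at most

$$t\big(6+2\sqrt{\Lambda/n}+2\Lambda/n\big)\le t(7+3\Lambda/n)\le9t\big(1+\tfrac{\log T}n\big).$$

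By Jensen's inequality, $\mathbb E\alpha(t)\le3\alpha_0\sigma\sqrt{(1+\log(T)/n)/t}$. Sum over $t<T$ using $\sum_{t<T}t^{-1/2}\le2\sqrt T$, and add $2$ for the first round. ∎

### B.3 Lower bounds

*Proof of Theorem 3.* When the preferences are $\pm\varepsilon$, choosing the wrong arm costs $\varepsilon|x_1-x_2|$, and $\mathbb E|x_1-x_2|=2/3$.

(i) We use the standard testing argument [Lattimore and Szepesvári, 2020]. Give the clusters preferences $\pm\varepsilon$ with independent uniform signs, where $\varepsilon=\frac12\sqrt{k/T}$. Fix a round, its user and contexts, and the signs of the other clusters. Choosing an arm amounts to guessing the remaining sign from the history.

The two possible laws of the history have Kullback–Leibler divergence at most $(T/k)(2\varepsilon)^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the guess is wrong with probability at least $1/4$. The regret, averaged over the signs, is at least $T\varepsilon/6=\sqrt{kT}/12$.

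(ii) Every nontrivial cut of $\mathcal G_{\ell,w}$ has at least $w$ edges. Fix $t\le T$ and suppose that $U=\{m:\hat\theta_m(t)\le0\}$ is neither empty nor $\mathcal V$. Raise all estimates in $U$ at unit speed. The loss in (3) grows at rate at most $\varepsilon$, since $\hat\theta_m-\theta_m\le\varepsilon$ on $U$. The penalty falls at rate at least $\alpha(t)w\ge2\varepsilon$. This contradicts optimality.

The symmetric argument applies to $\{m:\hat\theta_m(t)\ge0\}$. Hence the estimates are all positive, all negative or all zero. The chosen arm therefore does not depend on the user's cluster, and given the contexts it is wrong with probability $1/2$. Thus $\mathcal R(T)=T\varepsilon/3$. ∎

## C The intermediate theorems of [NLB]

Our proofs above do not depend on this appendix.

### C.1 RE condition for the empirical Gram matrix

The empirical matrices are $M_m=\frac1t\sum_{\tau\le t:\,m(\tau)=m}x(\tau)x(\tau)^\top$. Testing the RE condition on a signal with equal rows shows that their constant always satisfies $\phi^2\le1/n$.

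On $\mathcal G_{\ell,1}$, Theorem 2 of [NLB] asserts a constant bounded away from zero as $\ell\to\infty$, with probability tending to one as $t\to\infty$. It is therefore false. A factor $N_m/t$ is lost in its Equation (67).

### C.2 Oracle inequality for a fixed design

Assume that the design is fixed, that the empirical matrices satisfy the RE condition with $a_1>0$, and that $\|N\|_\infty\le bt$. Theorem 1 of [NLB] claims that, with probability at least $1-\delta(t)$,

$$\|\hat\Theta(t)-\Theta\|_F\le\frac{2\sigma f}{\phi^2\sqrt t}\sqrt{1+2b\sqrt{n\Lambda}+2b\Lambda},\qquad f=\alpha_0g\Big(1+\frac g{a_1\sqrt c}\Big), \tag{10}$$

where $g=a_2+\sqrt2\,w\,\mathbb 1\{\kappa\le1\}$. Its proof uses

$$\|Z-\overline Z_{\mathcal P}\|_F\le\varrho\,\|Z\|_{\partial\mathcal P^c}\qquad\text{for all }Z \tag{11}$$

with $\varrho=1/\sqrt c$. That value controls each row of $Z-\overline Z_{\mathcal P}$, as in (6), but not the Frobenius norm.

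**Proposition 1 (Counterexample).** *The bound (10) is false in general.*

*Proof.* Take unweighted cliques $U_1,U_2,U_3$ of sizes $\ell^2,\ell,\ell$, with $\ell$ large. Join $U_1$ to $U_2$ by a unit edge, and join $a\in U_2$ to $a'\in U_3$ by an edge of weight $2$. The clusters are $U_1\cup U_2$, with preference $0$, and $U_3$, with preference $1$. Let $d=1$, let all contexts be $1$, and let the noise be zero. Take $\sigma=1$, $\alpha_0=4$ and $\kappa=0$.

Observe each vertex of $U_2\setminus\{a\}$ exactly $\ell^2$ times and every other vertex $\ell^3$ times. The totals on the three cliques are $t_1=\ell^5$, $t_2\in[\ell^3,2\ell^3]$ and $t_3=\ell^4$. Hence $\ell^5\le t\le2\ell^5$, we may take $b=\ell^{-2}$, and $t\alpha\sim4\ell^{5/2}$.

*The claimed bound tends to zero.* Both clusters have diameter at most $3$. For the mean-zero vector $z=L_{\mathcal C}^\dagger e_m$, this gives $\|B_{\mathcal C}z\|^2=z_m\le\sqrt3\|B_{\mathcal C}z\|$. So $c\ge1/3$, $a_1>1/2$ and $f=O(1)$.

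The mean of $1/N_m$ on each cluster is at most $2\ell^{-3}$. By Cauchy–Schwarz, $\|\overline Z_{\mathcal P}\|_F^2\le2\ell^{-3}\sum_mN_mz_m^2$. The boundary part of $\|Z\|_{\rm RE}^2$ is $(z_a-z_{a'})^2/2$, and it obeys the same bound. So the RE condition holds with $\phi^2=1/(4\ell^2)$, and the right side of (10) is $O(\ell^{-1/2})$.

*The error does not.* Consider the signal whose values on the three cliques are

$$t\alpha/t_1<t\alpha/t_2<1-2t\alpha/t_3 .$$

Let $\xi$ be the gradient, at this signal, of the loss plus the penalties on the two joining edges. On each clique $U$ we have $\sum_U\xi_m=0$ and $\sum_U|\xi_m|\le4\alpha$. For any direction $z$, summing over pairs in $U$,

$$\Big|\sum_{m\in U}\xi_mz_m\Big|=\frac1{|U|}\Big|\sum_{m<m'}(\xi_m-\xi_{m'})(z_m-z_{m'})\Big|\le\frac{4\alpha}\ell\sum_{m<m'}|z_m-z_{m'}| .$$

For $\ell\ge4$, the penalty inside the cliques dominates this quantity, so there is no descent direction. The objective is strictly convex, so this signal is $\hat\Theta(t)$. Its error on $U_2$ alone is $\sqrt\ell\,t\alpha/t_2\ge2$. ∎

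The identity $Z-\overline Z_{\mathcal P}=B_{\partial\mathcal P^c}^\dagger B_{\partial\mathcal P^c}Z$ shows that (11) always holds when $\varrho$ is the largest column norm of $B_{\partial\mathcal P^c}^\dagger$. This is the inverse scaling factor of Hütter and Rigollet [2016]. With a valid $\varrho$, the argument of [NLB] can be condensed as follows.

**Proposition 2 (Repaired oracle inequality).** *Suppose (11) holds, and replace $1/\sqrt c$ by $\varrho$ in $a_1$, in the RE condition and in $f$. Then (10) holds for any $\delta(t)\in(0,1)$, even without its leading factor $2$.*

In particular, (10) holds as printed when the clusters are unweighted cliques with at least three vertices. The column norms are then $\sqrt2/|\mathcal C|\le1/\sqrt c$.

*Proof.* We use Theorem 2.1 of Hsu et al. [2012]. It states that if $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$ and $\Gamma\succeq0$ is fixed, then with probability at least $1-e^{-\Lambda}$,

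$$\eta^\top\Gamma\eta\le\sigma^2\big(\operatorname{tr}\Gamma+2\sqrt{\Lambda\operatorname{tr}\Gamma^2}+2\Lambda\|\Gamma\|\big).$$

Let $S$ have rows $\sum_{\tau:\,m(\tau)=m}\eta(\tau)x(\tau)$. Then $\|S\|_F^2$ is a quadratic form in $\eta$ with one block per user, of trace at most $N_m$. Hence $\|S\|_F\le t\alpha/\alpha_0$ with probability at least $1-\delta(t)$.

On this event, put $E=\hat\Theta(t)-\Theta$, with rows $E_m$, and

$$q^2=\sum_mE_m^\top M_mE_m,\qquad X=\|\overline E_{\mathcal P}\|_F,\qquad Y=\|E\|_{\partial\mathcal P^c}.$$

By (11), $\|E\|_F\le X+\varrho Y$. Optimality in the direction $-E$ gives

$$q^2/\alpha+Y\le(X+\varrho Y)/\alpha_0+\|E\|_{\partial\mathcal P}.$$

A cluster that meets a boundary edge has $1/|\mathcal C|\le\iota$. Bounding each such edge separately gives $\|E\|_{\partial\mathcal P}\le w(\sqrt{2\iota}\,X+2\varrho Y)$. Applying this to $\kappa\|E\|_{\partial\mathcal P}$ yields

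$$q^2/\alpha+a_1Y\le a_2X+(1-\kappa)^+\|E\|_{\partial\mathcal P}.$$

So $E$ lies in the cone. Since $\|E\|_{\partial\mathcal P}\le\sqrt2\,w\|B_{\partial\mathcal P}^\dagger B_{\partial\mathcal P}E\|$, the right side is at most $g\|E\|_{\rm RE}\le gq/\phi$. It follows that

$$q\le\alpha g/\phi,\qquad X\le\alpha g/\phi^2,\qquad Y\le\alpha g^2/(a_1\phi^2).$$

Therefore $\|E\|_F\le X+\varrho Y\le\alpha f/(\alpha_0\phi^2)$. Substituting $\|N\|_2\le bt\sqrt n$ and $\|N\|_\infty\le bt$ in (4) completes the proof. ∎
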